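# Resolving the impact of task similarity on continual learning with nonlinear inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the teacher-student model with latent variables, transfer and retention are simple polynomials in the feature and readout similarities when the student is linear. We determine their limits for a student that receives its input through an element-wise nonlinearity, for any fixed number of tasks. A single formula covers converged, intermediate and early-stopped training, and the known linear formulas are special cases of it. Two new effects appear. First, every non-polynomial nonlinearity slowly erases earlier tasks, so that at convergence two-task retention equals transfer. We give the exact decay rate at subquadratic width. Second, the feature similarity is replaced by an effective similarity, which generically changes whenever the input width crosses an odd power of the latent dimension. For ReLU and soft-thresholding we solve the converged model at all superlinear polynomial widths, including the critical ones. Soft-thresholding was predicted to affect neither transfer nor retention. We prove that it can make both negative even when the readouts are identical.

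## 1 Introduction

A network trained on one task after another may reuse what it has learned, or overwrite it. Which happens depends on how the tasks are related. Hiratani [1] separated two kinds of relatedness with a model in which a latent variable of dimension $N_s$ generates both the target and an input of dimension $N_x$. For two tasks with feature similarity $\rho_a$ and readout similarity $\rho_b$, the main result of [1] is that a linear student with $N_x\gg N_s$ has transfer and retention

$$\Delta\epsilon_{TF}=\rho_a(2\rho_b-\rho_a),\qquad \Delta\epsilon_{RT}=1-\rho_a^2(\rho_a^2-2\rho_a\rho_b+1).\tag{1}$$

Li and Hiratani [2] extended the calculation to any fixed number of tasks.

The student of [1] has the more general form $y=W\psi(x)$. There, a linearized calculation for soft-thresholding suggested that (1) survives the nonlinearity. Here we analyze the nonlinear student without linearizing it, and find that (1) changes at leading order in two ways.

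The first change concerns memory. A linear student keeps old tasks in weight directions that the new task leaves untouched. A nonlinearity couples those directions to the new loss, and they decay on a time scale $N_x/N_s$ times longer than the one needed to learn the task.

The second change concerns similarity itself. A wide nonlinear student reduces its already small training error by exploiting small differences in the input variance of its units. This requires large weights, which transfer differently from the weights of a linear student. The gain in training error vanishes in the limit, but the change in transfer does not.

Theorem 1 quantifies both effects. We then use it to show that sparsification can reverse the sign of transfer, and that weak weight regularization prevents the slow forgetting.

## 2 Related works

The closest results are Eq. (1) and Theorem 3.1 of [2], both for linear students. Other analyses of continual linear regression address principal angles [3], the interplay of similarity and overparameterization [4], noisy latent features [5], and optimal regularization [6]. Lee et al. [7] studied nonlinear two-layer students with finitely many hidden units and task-specific heads. These works do not treat nonlinear features that are themselves correlated across tasks.

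On a single task, our student is a random feature model. Several ideas from that literature are used below:

- A nonlinear kernel matrix behaves like a low-rank matrix plus a multiple of the identity [8].
- The test error forms a staircase at polynomial widths [9, 10].
- Gradient flow passes through separated stages [11].
- Marchenko–Pastur spectra appear at the critical widths [12, 13].

The staircase of [9, 10] comes from fitting higher-degree components of the target. Ours has a different origin. The target is linear, its error tends to zero on every step, and the steps are visible only on other tasks.

## 3 Teacher-student model with latent variables and a nonlinear input map

Write $d=N_s$ and $N=N_x$. Following [1], task $\mu\in\{1,\dots,P\}$ has latent variable $s\sim\mathcal N(0,I_d)$, input $x=A_\mu s\in\mathbb R^N$ and target $B_\mu s\in\mathbb R^{N_y}$. The error of the student is

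$$\epsilon_\mu[W]=\tfrac1{N_y}\big\langle\|B_\mu s-W\psi(A_\mu s)\|^2\big\rangle_s .$$

We start from $W_0=0$ and obtain $W_\mu$ from $W_{\mu-1}$ by running $\dot W=-\frac{N_y}{2}\nabla\epsilon_\mu$ for a time $t\in(0,\infty]$, which may depend on $d$. The protocol of [1, 2] is $t=\infty$.

**Assumption I (tasks).** Independently for every entry $(i,j)$, draw a $P\times P$ correlation matrix $\Gamma$ from a fixed law, and then draw $(A_{1,ij},\dots,A_{P,ij})\sim\mathcal N(0,\Gamma/d)$. Put

$$\rho_{\mu\nu}=\mathbb E\,\Gamma_{\mu\nu},\qquad \omega_{\mu\nu}=\mathbb E\,\Gamma_{\mu\nu}^2 .$$

The $B_\mu$ are independent of the $A_\mu$ and are generated in the same way, from a law with mean $C^{out}$.

For two tasks we write $\rho_a=\rho_{12}$, $\omega=\omega_{12}$ and $\rho_b=C^{out}_{12}$. The *resampling model* of [1] has $\Gamma_{12}\in\{0,1\}$, so $\omega=\rho_a$. The *Gaussian model* of [2] has deterministic $\Gamma$, so $\omega=\rho_a^2$.

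**Assumption II (nonlinearity).** The function $\psi$ is measurable and polynomially bounded. With $Z\sim\mathcal N(0,1)$, its Hermite coefficients $c_n=\mathbb E[\psi(Z)\mathrm{He}_n(Z)]/\sqrt{n!}$ satisfy $c_1\ne0$.

We put $\sigma_n^2=\sum_{j>n}c_j^2$, and call $\psi$ *non-polynomial* if all $\sigma_n$ are positive.

**Assumption III (dimensions).** We let $d\to\infty$ with $d\ll N\le d^{O(1)}$, keeping $P$ and $\psi$ fixed. Here $a\ll b$ means $a/b\to0$.

Transfer and retention are

$$\Delta\epsilon_{TF}=\langle\epsilon_2[W_0]-\epsilon_2[W_1]\rangle_B,\qquad \Delta\epsilon_{RT}=\langle\epsilon_1[W_0]-\epsilon_1[W_2]\rangle_B .$$

All limits of errors are in probability over the $A_\mu$.

## 4 Impact of nonlinearity on knowledge transfer and retention

The limiting errors depend on a memory factor $m\in[0,1]$ and on finitely many real weights $\pi=(\pi_0,\pi_1,\dots)$ with sum one. Let $(C_j)_{\mu\nu}=\rho_{\mu\nu}\omega_{\mu\nu}^j$, and let $e_\mu$ be the standard basis of $\mathbb R^P$. Define vectors in $\mathbb R^P$ by $\theta^{j}_{0\nu}=0$ and

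$$\theta^{j}_{\mu\nu}=m\,\theta^{j}_{\mu-1,\nu}+(C_j)_{\mu\nu}\big(e_\mu-m\,\theta^{j}_{\mu-1,\mu}\big),\qquad \theta_{\mu\nu}=\sum_j\pi_j\theta^{j}_{\mu\nu}.\tag{2}$$

The weights are computed from $\psi$. Set

$$G_j(q)=q^{-1/2}\,\mathbb E\big[\mathrm{He}_{2j+1}(Z)\,\psi(\sqrt q Z)\big],\qquad M_k=\big(G_j^{(i)}(1)\big)_{0\le i,j\le k},$$

where $G_j^{(i)}$ is the $i$-th derivative. When $M_k$ is invertible, define

$$\beta^{(k)}=M_k^{-1}(1,0,\dots,0)^T,\qquad \pi^{(k)}_j=\beta^{(k)}_jG_j(1),\tag{3}$$

both padded with zeros for $j>k$. The matrix $M_0=c_1$ is always invertible, and $\pi^{(0)}=(1,0,\dots)$.

**Theorem 1.** *Under Assumptions I–III, for all $\mu,\nu\in\{1,\dots,P\}$,*

$$\langle\epsilon_\nu[W_\mu]\rangle_B\ \longrightarrow\ (e_\nu-\theta_{\mu\nu})^TC^{out}(e_\nu-\theta_{\mu\nu})\tag{4}$$

*in each of the following regimes.*

**(a) Convergence.** *Let $\psi$ be non-polynomial, and let $t=\infty$ or $t\gg\log d$. Then $m=0$, and $\pi$ is as follows.*

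- *(a1) If $d^{2k+1}\ll N\ll d^{2k+3}$ for an integer $k\ge0$, and $M_k$ is invertible, then $\pi=\pi^{(k)}$.*
- *(a2) If $N/d^{n}\to\kappa\in(0,\infty)$ with $n=2k+1\ge3$, and $M_{k-1},M_k$ are invertible, then $\pi=(1-\vartheta)\pi^{(k-1)}+\vartheta\pi^{(k)}$. Here*
$$\vartheta=\frac{\kappa S^2}{\kappa S^2+(k!)^2\varsigma},\qquad S=\frac{\det M_k}{\det M_{k-1}},\qquad 1=\frac{\sigma_n^2}{\varsigma}+\frac{c_n^2}{\varsigma+n!\,\kappa c_n^2},\tag{5}$$
*and $\varsigma$ is the unique positive solution of the last equation.*
- *(a3) If the odd part of $\psi$ is linear, as for ReLU, GELU and softplus, then $\pi=\pi^{(0)}$ at every width.*

**(b) Crossover.** *If $N\ll d^2$, $t\gg d/N$ and $t\to t_0\in[0,\infty)$, then $m=e^{-\sigma_1^2t_0}$ and $\pi=\pi^{(0)}$.*

**(c) Early stopping.** *In the Gaussian model, if $d^{2k+1}\ll Nt\ll d^{2k+3}$, $t\le d^{-k-2}$ and $M_k$ is invertible, then $m=1$ and $\pi=\pi^{(k)}$.*

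The proof is in Appendices A–E. Every sequence of widths allowed by Assumption III has a subsequence of type (a1) or (a2). Part (a) therefore lists all possible limits when every $M_k$ is invertible.

For two tasks and $c=\rho_a\omega^j$, Eq. (2) gives $\theta^j_{12}=ce_1$ and $\theta^j_{21}=m(1-c^2)e_1+ce_2$. Substituting into (4) gives the following.

**Corollary 2.** *Put $\chi=\rho_a\sum_j\pi_j\omega^j$ and $\bar\chi=1-m+m\rho_a^2\sum_j\pi_j\omega^{2j}$. In every regime of Theorem 1,*

$$\Delta\epsilon_{TF}\to\chi(2\rho_b-\chi),\qquad \Delta\epsilon_{RT}\to1-\bar\chi^2+2\rho_b\chi\bar\chi-\chi^2 .\tag{6}$$

For $\psi(x)=x$, regime (b) has $m=1$ and $\pi=\pi^{(0)}$, and (6) reduces to (1). More generally, when $m=1$ the matrix with columns $\theta^j_{P\nu}$ is $(I+C_j^U)^{-1}C_j$, where $U$ denotes the strictly upper triangular part. The total final error then tends to

$$\Big\|(C^{out})^{1/2}\Big(I-\sum_j\pi_j(I+C_j^U)^{-1}C_j\Big)\Big\|_F^2 .$$

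The case $\pi=\pi^{(0)}$ is the formula of [2].

At $m=0$ the two limits in (6) coincide. Low feature similarity, which protects a linear student, then offers no protection: at $\rho_a=0$, retention is 1 in (1) but 0 at convergence. In regime (b) it interpolates as $1-(1-e^{-\sigma_1^2t_0})^2$.

The weights $\pi_j$ have a simple interpretation. Let $a_i$ be row $i$ of $A_\mu$, and let the target be $b\cdot s$. Weights proportional to $b\cdot a_i$ produce the output $(b\cdot s)G_0(q)$, where $q=|s|^2/d$. To cancel the dependence on $q$, the student modulates its weights by polynomials in $|a_i|^2$. The modulation of degree $j$ contributes $G_j(q)$ to the output, and it transfers with factor $\rho_a\omega^j$. Eq. (3) describes cancellation to order $k$. One consequence is that the task models of [1] and [2], which agree for linear students, generally give different answers once $N\gg d^3$.

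## 5 Input sparsification

Consider soft-thresholding, $\psi(x)=\operatorname{sgn}(x)\max\{0,|x|-h\}$ with $h>0$. Its activity level is $\alpha=\Pr(|Z|>h)$. Let $\varphi$ be the standard normal density.

**Proposition 3.** *For soft-thresholding, every $M_k$ is invertible. When $\pi=\pi^{(k)}$,*

$$\chi=\rho_a\,\frac{\mathbb E[(Z'^2-h^2)^k\,\mathbf 1_{|Z|>h}]}{\mathbb E[(Z^2-h^2)^k\,\mathbf 1_{|Z|>h}]},$$

*where $Z,Z'$ are jointly standard normal with correlation $\sqrt\omega$. In particular, for $k=1$,*

$$\chi=\rho_a\,\frac{2h\varphi(h)\,\omega+(1-h^2)\alpha}{2h\varphi(h)+(1-h^2)\alpha}.\tag{7}$$

The proof is in Appendix F. To see the size of the effect, take the resampling model, trained to convergence, with $d^3\ll N\ll d^5$.

- At $h=1$, the effective similarity is $\rho_a^2$ instead of $\rho_a$.
- For $h>1$ and small positive $\rho_a$, we have $\chi<0$, so transfer and retention are negative for every $\rho_b\ge0$. At $h=2$, $\rho_a=0.3$ and $\rho_b=1$, both are about $-0.61$, whereas (1) gives $0.51$ and $0.96$.
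- For fixed $0<\rho_a<1$, Eq. (7) gives $\chi\sim-\rho_a(1-\rho_a)h^2/2$ as $h\to\infty$, so the limiting errors are unbounded in $h$.

The invariance under sparsification predicted in [1] thus fails at convergence. That prediction replaces the covariance of $\psi(x)$ by a matrix of rank $d$. It is correct in regime (b) with $t_0=0$, and in regime (c) with $k=0$.

## 6 Weight regularization

Suppose instead that $W_\mu$ minimizes $\frac{N_y}2\epsilon_\mu[W]+\frac\lambda2\|W-W_{\mu-1}\|_F^2$.

**Proposition 4.** *If $N\ll d^2$, $\lambda\ll N/d$ and $\lambda\to\lambda_0\in(0,\infty]$, then (4) holds with $\pi=\pi^{(0)}$ and $m=1/(1+\sigma_1^2/\lambda_0)$.*

The proof is in Appendix C. A penalty with $1\ll\lambda\ll N/d$ is too weak to affect a linear student. For a nonlinear student it restores the retention in (1) and leaves transfer unchanged.

## 7 Discussion

For a nonlinear student, the two similarities $\rho_a$ and $\rho_b$ do not determine transfer and retention. Training time, width, the shape of $\psi$ and the fourth-order statistic $\omega$ all enter at leading order. The limiting error on the current task is zero in every regime of Theorem 1, so it reveals none of these differences.

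**Limitations.** Our results are asymptotic in $d$, and we report no simulations. The limits hold in probability over the $A_\mu$; we do not claim convergence of the expectation over them. Part (a) covers both task models, but part (c) covers only the Gaussian one. The crossover from $m=1$ to $m=0$ is determined only for $N\ll d^2$. Nonlinearities with singular $M_k$ are treated at the corresponding widths only in case (a3).

## References

[1] N. Hiratani. Disentangling and mitigating the impact of task similarity for continual learning. arXiv:2405.20236, 2024.

[2] Z. Li and N. Hiratani. Optimal task order for continual learning of multiple tasks. ICML, 2025.

[3] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

[4] D. Goldfarb, I. Evron, N. Weinberger, D. Soudry and P. Hand. The joint effect of task similarity and overparameterization on catastrophic forgetting: an analytical model. ICLR, 2024.

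[5] D. Goldfarb and P. Hand. Analysis of overparameterization in continual learning under a linear model. arXiv:2502.10442, 2025.

[6] G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry and I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.

[7] S. Lee, S. Goldt and A. Saxe. Continual learning in the teacher-student setup: impact of task similarity. ICML, 2021.

[8] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[10] H. Hu, Y. M. Lu and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.

[11] N. Ghosh, S. Mei and B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. ICLR, 2022.

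[12] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

[13] Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.

[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

## Appendix A. Setting and reductions

Implied constants do not depend on $d$, $N$, or the unit vector $b$ introduced below. A quantity is *negligible* if it is $O(d^{-D})$ for every $D$. We use standard facts about Wiener chaos [14]. One is hypercontractivity: a polynomial $f$ of degree $n$ in Gaussian variables, scalar or Hilbert-space valued, satisfies $\|f\|_{L^p}\le(p-1)^{n/2}\|f\|_{L^2}$ for $p\ge2$.

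**Learning rule.** Let $\mathcal H$ be the $L^2$ space of the latent variable $s$. For $z\in\mathbb R^d$, let $\phi(z)\in\mathcal H$ be the function $s\mapsto\psi(z\cdot s/\sqrt d)$. Then $\|\phi(z)\|\lesssim(1+|z|^2/d)^{C}$.

Let $z_i^\mu\sim\mathcal N(0,I_d)$ be $\sqrt d$ times row $i$ of $A_\mu$, and define

$$X_\mu w=\sum_iw_i\phi(z_i^\mu),\qquad K_\mu=X_\mu^*X_\mu,\qquad \ell_b(s)=b\cdot s .$$

The rows of $W$ evolve separately. A row with targets $\ell_{b_\mu}$ satisfies

$$w_\mu=r(K_\mu)w_{\mu-1}+\bar r(K_\mu)X_\mu^*\ell_{b_\mu},\qquad r(x)=e^{-tx},\quad \bar r(x)=\frac{1-r(x)}x .\tag{8}$$

**Reduction.** Fix $y\in\mathbb R^P$. Take $b_\mu=y_\mu b$ with $|b|=1$, and write $\ell=\ell_b$. It suffices to prove

$$\mathbb E_b\|X_\nu w_\mu-(y\cdot\theta_{\mu\nu})\ell\|^2\to0\quad\text{in probability},\tag{9}$$

where $b$ is uniform on the sphere.

Indeed, for general targets, linearity gives $X_\nu w_\mu-\sum_\iota(\theta_{\mu\nu})_\iota\ell_{b_\iota}=\sum_\iota\mathcal E_\iota b_\iota$, with operators $\mathcal E_\iota$ that depend only on the $A$'s. Eq. (9) with $y=e_\iota$ says that $\|\mathcal E_\iota\|_{HS}^2/d\to0$. The rows of the $B$'s satisfy $\mathbb E\,b_\iota b_{\iota'}^T=C^{out}_{\iota\iota'}I/d$, so (4) follows.

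**Tame functions.** Call a smooth function on $(0,\infty)$ *tame* if it and each of its derivatives are bounded by some $C(q^C+q^{-C})$. Differentiating the Gaussian density shows that $G_j(q)$, $\mathbb E\psi(\sqrt qZ)^2$ and $c_n(q)=\mathbb E[\psi(\sqrt qZ)\mathrm{He}_n(Z)]/\sqrt{n!}$ are tame.

If $q$ has law $\chi^2_d/d$ or $\chi^2_{d+2}/d$, then $\|q-1\|_{L^p}\lesssim d^{-1/2}$, and each fixed moment of $q^{\pm1}$ is bounded for large $d$. Hence a tame function of $q$ is within $O(d^{-(k+1)/2})$ in $L^p$ of its degree-$k$ Taylor polynomial at 1.

**The kernel.** Dropping the task index, put $q_i=|z_i|^2/d$ and $\hat z_i=z_i/|z_i|$. Hermite expansion in $s$ gives

$$K_{ij}=\sum_{n\ge0}c_n(q_i)c_n(q_j)(\hat z_i\cdot\hat z_j)^n,\tag{10}$$

and each summand is a positive semidefinite matrix.

Let $\mathcal G$ be the event that $|q_i-1|\le d^{-1/3}$ and $|\hat z_i\cdot\hat z_j|\le d^{-1/3}$ for all $i\ne j$. By a union bound its complement has negligible probability. On $\mathcal G$ we have $\|X\|_{HS}^2\lesssim N$.

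If $\psi$ is non-polynomial, choose a fixed $n$ with $c_n\ne0$ and $Nd^{-n/3}\to0$. On $\mathcal G$, the $n$-th summand of (10) is $c_n^2I+o(1)$ in operator norm. Therefore, for a constant $c>0$,

$$K\succeq cI\quad\text{on }\mathcal G.\tag{11}$$

## Appendix B. Radial modes of the weights

For $f\in L^2(\mathcal N(0,I_d))$, let $\Phi f=\mathbb E[f(z)\phi(z)]$. This is the mean output of the weights $w_i=f(z_i)/N$. Write $q=|s|^2/d$ and $\hat s=s/|s|$.

**Lemma 5.** *If $f$ is orthogonal to all polynomials of degree less than $n$, then $\|\Phi f\|^2\le C_nd^{-n/2}\|f\|^2$.*

*Proof.* Let $f_j$ be the component of $f$ in chaos $j$, and put $(J_jf)(\hat s)=\mathbb E[f(z)\mathrm{He}_j(\hat s\cdot z)]/\sqrt{j!}$. Then $\Phi f=\sum_{j\ge n}c_j(q)J_jf_j$, so

$$|\Phi f(s)|^2\le\mathbb E_Z\psi(\sqrt qZ)^2\sum_{j\ge n}(J_jf_j)(\hat s)^2 .$$

The operator $J_jJ_j^*$ on the sphere has kernel $(\hat s\cdot\hat s')^j$. By Schur's test, for $j\ge n$ its norm is at most $\mathbb E|\hat s\cdot\hat s'|^n\le C_nd^{-n/2}$. Now integrate, using the independence of $q$ and $\hat s$. ∎

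**A basis.** Let $\mathcal S$ be the space of square-integrable functions of the form $(b\cdot z)p(|z|)$, and let $Q\sim\chi^2_{d+2}/d$. Polar coordinates give

$$\mathbb E\big[(b\cdot z)^2H(|z|^2/d)\big]=\mathbb E H(Q).\tag{12}$$

For a homogeneous polynomial $p$ of degree $n$, let $\mathcal W[p]$ be its projection on chaos $n$. Define

$$g_j=\sqrt d\;\mathcal W\big[(b\cdot z)|z|^{2j}\big].$$

Since $\mathcal W$ commutes with orthogonal maps, $g_j$ is $\sqrt d\,(b\cdot z)$ times a monic polynomial of degree $j$ in $|z|^2$. The $g_j$ are mutually orthogonal, so by (12) these are the Laguerre polynomials for $\chi^2_{d+2}$. Thus the $g_j$ form an orthogonal basis of $\mathcal S$, with

$$\|g_j\|^2=(1+o(1))\,2^jj!\,d^{j+1}.\tag{13}$$

The identity $\mathbb E[\mathcal W[p](z)\mid\hat s\cdot z]=p(\hat s)\mathrm{He}_n(\hat s\cdot z)$ gives $\Phi g_j=\ell\,G_j(q)$. Consequently each $f\in\mathcal S$ has $\Phi f=\ell\,H_f(q)$ for a function $H_f$, and $\|\Phi f\|^2=\mathbb EH_f(Q)^2$.

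If $M_k$ is invertible, put $f_*=\sum_{j\le k}\beta_j^{(k)}g_j$. By (3), the degree-$k$ Taylor polynomial of $H_{f_*}$ at 1 is the constant 1. Hence

$$\|f_*\|^2\lesssim d^{k+1},\qquad\|\Phi f_*-\ell\|^2\lesssim d^{-k-1}.\tag{14}$$

**Change of task.** Fix $\mu,\nu$, and abbreviate $\rho=\rho_{\mu\nu}$ and $\omega=\omega_{\mu\nu}$. Define $(Tf)(z^\nu)=\mathbb E[f(z^\mu)\mid z^\nu]$, so that $\mathbb E[f(z^\mu)\phi(z^\nu)]=\Phi Tf$.

Let $\eta\in[-1,1]^d$ list the values of $\Gamma_{\mu\nu}$ along the row. It is independent of $z^\nu$, and Mehler's formula gives $T\mathcal W[p]=\mathbb E_\eta\mathcal W[p(\eta\odot\cdot)]$. So $T$ is a contraction that preserves each chaos, and

$$\Phi Tg_j=G_j(q)\,\mathbb E_\eta\big[(b\cdot(\eta\odot s))\,|\eta\odot\hat s|^{2j}\big]=\rho\,\omega^jG_j(1)\,\ell+O(d^{-1/2})\tag{15}$$

in $\mathcal H$. The last step uses that $|\eta\odot\hat s|^2-\omega$ and $G_j(q)-G_j(1)$ are $O(d^{-1/2})$ in every $L^p$, while $b\cdot(\eta\odot s)$ is bounded in every $L^p$.

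**Recovering derivatives.** Let $\varpi(q)\propto q^{d/2}e^{-dq/2}$ be the density of $Q$. The function $\Lambda_i=(-1)^i(q^i\varpi)^{(i)}/\varpi$ is a polynomial of degree $i$ with leading coefficient $(d/2)^i$. Put $L_i(H)=\mathbb E[H(Q)\Lambda_i(Q)]$. For tame $H$ and large $d$, integration by parts gives

$$L_i(H)=\mathbb E[Q^iH^{(i)}(Q)]=H^{(i)}(1)+O(d^{-1/2}).\tag{16}$$

The first equality shows that the $\Lambda_i$ are orthogonal, with $\mathbb E\Lambda_i^2=i!(d/2)^i\,\mathbb EQ^i$. Hence, for every square-integrable $H$,

$$|L_i(H)|\lesssim d^{i/2}\|H(Q)\|_{L^2}.\tag{17}$$

**Lemma 6.** *Fix $k$. For $f=\sum_j\alpha_jg_j\in\mathcal S$, put $\Delta=d^{-1/2}\sum_{j\le k}|\alpha_j|+d^{-(k+2)/2}\|f\|$. Then:*

1. *$\Phi Tf=\rho\sum_{j\le k}\alpha_jG_j(1)\omega^j\,\ell+O(\Delta)$.*
2. *$L_i(H_f)=\sum_{j\le k}G_j^{(i)}(1)\alpha_j+O(\Delta)$ for $i\le k$.*
3. *Suppose that $M_k$ is invertible, $\|f\|^2=o(d^{k+2})$, and $\|\Phi f-y_0\ell\|^2=o(d^{-k})$ for a fixed scalar $y_0$. Then $\alpha_j\to y_0\beta^{(k)}_j$ for $j\le k$.*

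*Proof.* For the first two claims, split the expansion of $f$ into three ranges.

- For $j\le k$, use (15) and (16).
- For $k<j\le2k+1$, Eq. (13) gives $|\alpha_j|\lesssim d^{-(k+2)/2}\|f\|$, while $\Phi Tg_j$ and $L_i(G_j)$ are bounded.
- The remainder $f'$ and its image $Tf'$ lie in chaoses of order at least $4k+5$. By Lemma 5, $\Phi f'$ and $\Phi Tf'$ have norm $O(d^{-k-1}\|f\|)$. Applying (17) costs at most a factor $d^{k/2}$.

For the third claim, (17) gives $L_i(H_f)\to y_0\mathbf 1_{i=0}$. So $\alpha=(\alpha_0,\dots,\alpha_k)^T$ satisfies $M_k\alpha=(y_0,0,\dots,0)^T+o(1)+O(d^{-1/2}|\alpha|)$. Invert $M_k$. ∎

## Appendix C. Crossover and weight regularization

Let $N\ll d^2$. We treat three cases together:

- Theorem 1(b).
- Proposition 4, for which (8) holds with $t=1/\lambda$ and $r(x)=1/(1+tx)$.
- Non-polynomial $\psi$ with $t=\infty$ and $m=0$.

In all three, $0\le r\le1$ and $xr(x)^2\le1/t=o(N/d)$. Also $\|\bar r(K)\|\lesssim1$ with probability tending to one, using (11) in the last case.

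Write $U\simeq U'$ if $\|U-U'\|_F^2=o_P(N)$. We work on the event that all $|q_i-1|\le d^{-1/3}$, which does not constrain the directions $\hat z_i$.

### C.1 One task

Separate the terms $n=0$ and $n=1$ in (10):

$$K=uu^T+FF^T+R,\qquad u_i=c_0(q_i),\qquad F=\operatorname{diag}\big(c_1(q_i)/\sqrt{q_i}\big)A .$$

Then $X^*\ell=Fb$ and $F\simeq c_1A$. Since $N\gg d$, we have $F^TF=\lambda_*(I+o_P(1))$ in operator norm, where $\lambda_*=c_1^2N/d$.

Uniformly in $i$, $R_{ii}=\sigma_1^2+o(1)$. For $i\ne j$ and $x=\hat z_i\cdot\hat z_j$, we have $R_{ij}=c_2(q_i)c_2(q_j)x^2+O(|x|^3)$. Given the radii, $\mathbb ER_{ij}^2\lesssim d^{-2}$. Therefore

$$R\simeq\sigma_1^2I,\qquad\|R\|=O_P(N/d).\tag{18}$$

Given the radii and $\hat z_i$, the vectors $R_{ij}c_1(q_j)\hat z_j$ for $j\ne i$ are independent, with second moments $O(d^{-2})$. Their means are $\hat z_ic_1(q_j)\mathbb E[xR_{ij}]=O(d^{-2})$, because $\mathbb Ex^3=0$. Their sum thus has second moment $O(N/d^2+N^2/d^4)=o(1)$. Hence $RF\simeq\sigma_1^2F$.

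Let $\Pi$ project onto the span of $u$. The rows of $F$ are independent and centered given the radii, so $\|\Pi F\|_F=O_P(1)$. Define

$$V=\lambda_*(I-\Pi)F\,\big[F^T(I-\Pi)F\big]^{-1}.$$

Then $V\simeq F$, $u^TV=0$ and $F^TV=\lambda_*I$, so $KV=\lambda_*F+RV$. Moreover $(R-\sigma_1^2I)\Pi F\simeq0$ by (18), so $RV\simeq\sigma_1^2F$.

Since $FF^T\preceq K$, we have $\|r(K)F\|_F^2\le d/t=o(N)$ and $\|\bar r(K)F\|_F^2\le d\|\bar r(K)\|=o_P(N)$. It follows that

$$\lambda_*\bar r(K)F=(I-r(K))V-\bar r(K)RV\simeq c_1A,\qquad r(K)A\simeq0 .\tag{19}$$

Next we show that $r(K)\simeq mI$. For $t=\infty$ this follows from (11). Otherwise $r$ is $t$-Lipschitz with $t$ bounded, so (18) gives $r(K)\simeq r(uu^T+FF^T+\sigma_1^2I)$. The latter differs from $r(\sigma_1^2)I$ by a matrix of rank at most $d+1$ and norm at most one. Finally, $r(\sigma_1^2)\to m$.

Given $A_\mu$, the matrix $Y=A_\iota-\rho_{\iota\mu}A_\mu$ has independent centered rows with bounded second moments. So

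$$\mathbb E\big[\|(r(K_\mu)-mI)Y\|_F^2\mid A_\mu\big]\lesssim\|r(K_\mu)-mI\|_F^2 .$$

Together with (19), this yields

$$r(K_\mu)A_\iota\simeq m(A_\iota-\rho_{\iota\mu}A_\mu).\tag{20}$$

### C.2 The task sequence

In this subsection $\rho$ is the matrix $(\rho_{\mu\nu})$. Define $v_0=0\in\mathbb R^P$ and

$$v_\mu=mv_{\mu-1}+\big(y_\mu-m(\rho v_{\mu-1})_\mu\big)e_\mu,\qquad \tilde w_\mu=\frac d{c_1N}\sum_\iota v_{\mu,\iota}A_\iota b .$$

Comparison with (2) shows that $(\rho v_\mu)_\nu=y\cdot\theta^0_{\mu\nu}$, and in particular $(\rho v_\mu)_\mu=y_\mu$.

By (8), (19), (20) and induction, $w_\mu=\frac d{c_1N}U_\mu b$ with $U_\mu\simeq\sum_\iota v_{\mu,\iota}A_\iota$. Thus $\delta=w_\mu-\tilde w_\mu$ satisfies $\mathbb E_b|\delta|^2=o_P(d/N)$.

The output $X_\nu\tilde w_\mu$ is an average of $N$ independent terms. Its variance is $O(d/N)$, and by (15) its mean is $(\rho v_\mu)_\nu\ell+o(1)$. To prove (9), it remains to show that $\mathbb E_b\|X_\nu\delta\|^2=o_P(1)$.

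For $\nu=\mu$, Eq. (8) gives

$$X_\mu w_\mu-y_\mu\ell=X_\mu r(K_\mu)(w_{\mu-1}-\tilde w_\mu)+r(X_\mu X_\mu^*)(X_\mu\tilde w_\mu-y_\mu\ell).$$

The first term vanishes in the sense of (9), because $\|X_\mu r(K_\mu)\|^2=o(N/d)$ and $\mathbb E_b|w_{\mu-1}-\tilde w_\mu|^2=O_P(d/N)$. The second vanishes by the previous paragraph. Hence $\mathbb E_b\|X_\mu\delta\|^2=o_P(1)$.

For general $\nu$, use $(u_\mu\cdot\delta)^2\le\|X_\mu\delta\|^2$ to get

$$\|X_\nu\delta\|^2\le2\|X_\mu\delta\|^2+\big(2|u_\nu-u_\mu|^2+\|F_\nu\|^2+\|R_\nu\|\big)|\delta|^2 .$$

Since $c_0(q)$ is Lipschitz near 1, $|u_\nu-u_\mu|^2=O_P(N/d)$. The whole bracket is therefore $O_P(N/d)$, which proves (9). ∎

## Appendix D. Training to convergence

By (11), $\|e^{-tK}\|$ is negligible on $\mathcal G$ when $t\gg\log d$. We may therefore take $t=\infty$. By Appendix C and passage to subsequences, we may also assume $N\ge d^{3/2}$.

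On $\mathcal G$, the weight $w_\mu$ does not depend on earlier tasks, so we set $y_\mu=1$. We drop the index $\mu$ and mark quantities of task $\nu$ with a prime. Let $w=K^{-1}X^*\ell$ on $\mathcal G$, and $w=0$ otherwise. We show that, uniformly in $b$,

$$\mathbb E\Big\|X'w-\rho\sum_j\pi_j\omega^j\,\ell\Big\|^2\to0 ,\tag{21}$$

which implies (9).

By (11), $|w|\lesssim1$. All quantities below have polynomially bounded moments, so events of negligible probability can be discarded.

### D.1 The mean

In cases (a1) and (a2), use $f_*$ from (14) and put $\varepsilon=d^{-k-1}+d^{k+1}/N$.

In case (a3), $G_0\equiv c_1$ and $G_j\equiv0$ for $j\ge1$. There we use $f_*=g_0/c_1$, for which $\Phi f_*=\ell$, and put $\varepsilon=d/N$. In all cases $\varepsilon\lesssim d^{-1/2}$.

The trial vector $v_i=f_*(z_i)/N$ satisfies $\mathbb E|v|^2\lesssim\varepsilon$. By independence and hypercontractivity,

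$$\mathbb E\|Xv-\ell\|^2\le\|\Phi f_*-\ell\|^2+N^{-1}\mathbb E\big[f_*^2\|\phi\|^2\big]\lesssim\varepsilon .$$

On $\mathcal G$, $Xw$ is the orthogonal projection of $\ell$ on the range of $X$. Hence $\|Xw-\ell\|^2+c|w-v|^2\le\|Xv-\ell\|^2$, and

$$\mathbb E\|Xw-\ell\|^2+\mathbb E|w|^2\lesssim\varepsilon .\tag{22}$$

Define $\bar f(z)=N\,\mathbb E[w_1\mid z_1=z]$. This function is linear in $b$ and invariant under simultaneous orthogonal transformations of $b$ and $z$. Therefore $\bar f\in\mathcal S$. Since the rows are i.i.d., $\mathbb EXw=\Phi\bar f$ and $\mathbb EX'w=\Phi T\bar f$. Jensen's inequality and (22) give

$$\|\Phi\bar f-\ell\|^2\lesssim\varepsilon,\qquad\|\bar f\|^2\lesssim N\varepsilon .\tag{23}$$

In case (a1), $\varepsilon=o(d^{-k})$ and $N\varepsilon=o(d^{k+2})$. Parts 3 and 1 of Lemma 6 then give the mean required by (21).

In case (a3), the first equality in (15) gives $\Phi T=\rho\Phi$ on $\mathcal S$, and the required mean follows from (23). Case (a2) is treated in D.3.

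### D.2 The variance

We need two estimates. Let $\Sigma=\mathbb E[\phi(z)\otimes\phi(z)]=\Phi\Phi^*$, and let $X_{-i}$ be $X$ with column $i$ removed.

**Lemma 7.** *Outside an event of negligible probability, $(N-1)\Sigma\preceq2X_{-i}X_{-i}^*+2(\log d)^2I$.*

*Proof.* We use the intrinsic-dimension Bernstein inequality [15, Theorem 7.7.1]. Let $Y_j$ be independent centered symmetric matrices with $\lambda_{\max}(Y_j)\le L$. Let $V\succeq\sum_j\mathbb EY_j^2$ and $v=\|V\|$. Then, for $x\ge\sqrt v+L/3$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\ge x\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).$$

Let $\tilde\phi$ be the projection of $\phi(z)\mathbf 1_{|z|^2\le2d}$ on a finite-dimensional subspace of $\mathcal H$, and let $\tilde\Sigma=\mathbb E[\tilde\phi\otimes\tilde\phi]$. Put

$$x_j=\big((N-1)\tilde\Sigma+(\log d)^2I\big)^{-1/2}\tilde\phi(z_j),\qquad Y_j=\mathbb E[x_j\otimes x_j]-x_j\otimes x_j .$$

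Then $\|x_j\|^2\le L=C/(\log d)^2$. The matrix $\sum_{j\ne i}\mathbb EY_j^2$ has norm at most $L$ and trace at most $NL^2$. Let $V$ be this matrix with its top eigenvalue raised to $L$.

Taking $x=1/2$ gives

$$(N-1)\tilde\Sigma\preceq2\sum_{j\ne i}\tilde\phi(z_j)\otimes\tilde\phi(z_j)+(\log d)^2I,$$

except with probability $O(Ne^{-c(\log d)^2})$. This bound does not depend on the subspace, so it passes to $\mathcal H$ along an increasing sequence of subspaces. The truncation changes $\Sigma$ negligibly. ∎

**Lemma 8.** *For every $D$ and every Hilbert–Schmidt operator $J$ from $\mathcal H$ to a Hilbert space,*

$$\big(\mathbb E\|J\phi(z)\|^4\big)^{1/2}\le C_D\big(\operatorname{tr}J\Sigma J^*+d^{-D}\|J\|_{HS}^2\big).$$

*Proof.* Split $\phi=\phi_{<n}+\phi_{\ge n}$ by chaos order in $z$. Hypercontractivity bounds the contribution of $J\phi_{<n}$ by a multiple of $\operatorname{tr}J\Sigma J^*$. It also gives $\mathbb E\|\phi_{\ge n}\|^6\le C_n$.

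Put $U=\|J\phi_{\ge n}\|$. Lemma 5 gives $\mathbb EU^2\lesssim d^{-n/2}\|J\|_{HS}^2$. Hence $\mathbb EU^4\le(\mathbb EU^2\,\mathbb EU^6)^{1/2}\lesssim d^{-n/4}\|J\|_{HS}^4$. Take $n\ge8D$. ∎

Write $\phi_i=\phi(z_i)$. Let $\Pi_i$ project onto the orthogonal complement of the range of $X_{-i}$, and put $\xi_i=\Pi_i\ell$. The trial vector with $N-1$ units gives $\mathbb E\|\xi_i\|^2\lesssim\varepsilon$. On $\mathcal G$, the least-squares identities are

$$\varsigma_i:=\|\Pi_i\phi_i\|^2=\frac1{(K^{-1})_{ii}}\ge c,\qquad w_i=\frac{\langle\xi_i,\phi_i\rangle}{\varsigma_i},\qquad \ell-Xw=\xi_i-w_i\Pi_i\phi_i .\tag{24}$$

The remaining weights equal $X_{-i}^+(\ell-w_i\phi_i)$.

Let $J_i=X'_{-i}X_{-i}^+$ when the rows other than $i$ satisfy the conditions defining $\mathcal G$, and let $J_i=0$ otherwise. On $\mathcal G$,

$$X'w-J_i\ell=w_i(\phi_i'-J_i\phi_i).$$

Both $J_i$ and $\xi_i$ are independent of $(z_i,z_i')$.

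Outside a negligible event determined by the other rows, Lemma 7 holds and $\|J_i\|_{HS}^2+\|J_iX_{-i}\|_{HS}^2\lesssim N$. Since $X_{-i}^*\xi_i=0$, we then have

$$\langle\xi_i,\Sigma\xi_i\rangle\lesssim\frac{(\log d)^2}N\|\xi_i\|^2,\qquad\operatorname{tr}J_i\Sigma J_i^*\lesssim(\log d)^2 .$$

Condition on the other rows and apply Cauchy–Schwarz. Using Lemma 8 for $\langle\xi_i,\cdot\rangle$ and for $J_i$ gives $\mathbb E\|X'w-J_i\ell\|^2\lesssim\varepsilon(\log d)^4/N$. The Efron–Stein inequality now yields

$$\mathbb E\|X'w-\mathbb EX'w\|^2\le\sum_i\mathbb E\|X'w-J_i\ell\|^2\lesssim\varepsilon(\log d)^4\to0 .$$

This completes cases (a1) and (a3). In case (a2), only the mean remains to be found.

### D.3 Critical widths

Let $n=2k+1$ and $N/d^n\to\kappa$, so that $\varepsilon\asymp d^{-k}$.

**Step 1: the limit of $N^{-1}\operatorname{tr}K^{-1}$.** We use the following theorem of Misiakiewicz [12, Section 1.1.1]. Let $\mathcal Q_n$ be the degree-$n$ Gegenbauer polynomial for the unit sphere in $\mathbb R^d$, normalized by $\mathcal Q_n(1)=1$. Suppose that $N$ divided by the dimension of the degree-$n$ spherical harmonics tends to $a\in(0,\infty)$. Then, for i.i.d. uniform $\hat z_i$, the empirical spectrum of $(\mathcal Q_n(\hat z_i\cdot\hat z_j))_{ij}$ converges almost surely to the Marchenko–Pastur law $\mathrm{MP}_a$. In our setting $a=n!\,\kappa$.

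Split (10) into three groups of terms.

- The terms of order below $n$ have total rank $O(d^{n-1})=o(N)$.
- On $\mathcal G$, the terms of order above $n$ have diagonal $\sigma_n^2+o(1)$. Their off-diagonal part has squared Frobenius norm $O_P(N^2d^{-n-1})=o_P(N)$.
- For the term of order $n$, note that $x^n$ is $(1+o(1))\mathcal Q_n(x)$ plus a polynomial of lower degree, and that $c_n(q_i)\to c_n$ uniformly. This term therefore equals $c_n^2(\mathcal Q_n(\hat z_i\cdot\hat z_j))_{ij}$, up to a matrix of rank $o(N)$ and a matrix of trace norm $o(N)$.

Using (11), we conclude that in probability

$$N^{-1}\operatorname{tr}K^{-1}\to\int\frac{d\mathrm{MP}_a(x)}{c_n^2x+\sigma_n^2}=\frac1\varsigma .$$

The last equality is the Marchenko–Pastur equation for the Stieltjes transform, which rearranges to the last equation of (5).

**Step 2: $\varsigma_1\to\varsigma$ in probability.** If $\psi$ is Lipschitz, then $z\mapsto\|\Pi_i\phi(z)\|$ is $O(d^{-1/2})$-Lipschitz. The Gaussian Poincaré inequality bounds its variance by $O(1/d)$. For general $\psi$, approximation by Lipschitz functions in $L^2(\mathcal N(0,1))$ shows that the variance is $o(1)$, uniformly over projections. Thus $\mathbb E|\varsigma_i-\operatorname{tr}\Pi_i\Sigma|\to0$.

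Let $\Pi_0$ project onto the orthogonal complement of the range of $X$. Then $\Pi_i-\Pi_0$ is a projection of rank at most one that annihilates $X_{-i}$. By Lemma 7, $\operatorname{tr}(\Pi_i-\Pi_0)\Sigma\lesssim(\log d)^2/N$ outside a negligible event. Hence $\mathbb E|\varsigma_1-\varsigma_2|\to0$.

By (24) and exchangeability, $\mathbb E\,\mathbf 1_{\mathcal G}|\varsigma_1^{-1}-N^{-1}\operatorname{tr}K^{-1}|\to0$. Step 1 now gives $\varsigma_1\to\varsigma$. Since $\varsigma_1$ is bounded on $\mathcal G$, we also have $\|\mathbf 1_{\mathcal G}(\varsigma_1-\varsigma)\|_{L^4}\to0$.

**Step 3: all but one coefficient.** Write $\bar f=\sum_j\alpha_jg_j$. By (23), $\|\bar f\|^2\lesssim d^{k+1}$. By (17), $L_i(H_{\bar f}-1)=O(d^{(i-k)/2})$.

Part 2 of Lemma 6 then shows that $(\alpha_0,\dots,\alpha_k)$ is bounded. It also shows that each limit point $\alpha$ satisfies the first $k$ rows of $M_k\alpha=(1,0,\dots,0)^T$.

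Because $M_{k-1}$ is invertible, the solutions of these $k$ equations form a line parameterized by the last coordinate. The line contains $\beta^{(k-1)}$ and $\beta^{(k)}$. By the Schur complement formula, the last row of $M_k\alpha$ equals $S(\alpha_k-\beta_k^{(k)})$ along it. It remains to prove that $\alpha_k=\vartheta\beta^{(k)}_k$.

**Step 4: the last coefficient.** Choose $p=g_k+\sum_{j<k}\gamma_jg_j$ with $L_i(H_p)=0$ for $i<k$. By (16), this is possible with bounded $\gamma_j$, and $L_k(H_p)\to S$.

The function $H_p$ is orthogonal to polynomials of degree below $k$, and it is within $O(d^{-(k+1)/2})$ of a polynomial of degree $k$. Hence, in $L^2(Q)$,

$$H_p=\frac{L_k(H_p)}{\mathbb E\Lambda_k^2}\Lambda_k+O(d^{-(k+1)/2}).\tag{25}$$

In particular $\|\Phi p\|\lesssim d^{-k/2}$. Since $z_1$ and $\xi_1$ are independent, (24) gives, up to a negligible error,

$$\langle\Phi p,\mathbb E\xi_1\rangle=\mathbb E[p(z_1)\varsigma_1w_1].\tag{26}$$

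We evaluate both sides along a subsequence on which the coefficients converge to $\alpha$.

By (22), $\mathbb Ew_1^2\lesssim d^{-3k-1}$. So (24) gives $\mathbb E\xi_1=\ell-\Phi\bar f+o(d^{-k/2})$. By (23), (25) and Step 3, the left side of (26) equals

$$\frac{2^k}{k!\,d^k}S^2\big(\beta^{(k)}_k-\alpha_k\big)+o(d^{-k}).$$

On the right side, replacing $\varsigma_1$ by $\varsigma$ costs at most $\|p\|_{L^4}\|\mathbf 1_{\mathcal G}(\varsigma_1-\varsigma)\|_{L^4}\|w_1\|_{L^2}=o(d^{-k})$. By (13), what remains is

$$\frac\varsigma N\langle p,\bar f\rangle=\frac{\varsigma\,2^kk!}{\kappa\,d^k}\alpha_k+o(d^{-k}).$$

Equating the two expressions gives $\alpha_k=\vartheta\beta_k^{(k)}$. Thus the only limit point is $(1-\vartheta)\beta^{(k-1)}+\vartheta\beta^{(k)}$. Part 1 of Lemma 6 and D.2 give (21). ∎

## Appendix E. Early stopping

Put $\tau=Nt$ and $\varepsilon=d^{-k-1}+d^{k+1}/\tau$. Then $\varepsilon=o(d^{-k})$ and $\tau\varepsilon=o(d^{k+2})$. In the Gaussian model $Tg_j=\rho_{\mu\nu}^{2j+1}g_j=(C_j)_{\mu\nu}g_j$, so $T$ preserves $\mathcal S$.

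**Infinite width.** Let $\mathcal F(z^1,\dots,z^P)$ start at zero. During task $\mu$, let it evolve for time $\tau$ according to

$$\dot{\mathcal F}=-\big\langle\phi(z^\mu),\ \mathbb E[\mathcal F\phi(z^\mu)]-y_\mu\ell\big\rangle .$$

The increment is a function of $z^\mu$ alone. It equals the increment of $f=\mathbb E[\mathcal F\mid z^\mu]$, which solves $\dot f=-\Phi^*(\Phi f-y_\mu\ell)$. By orthogonal invariance, $\Phi^*$ maps functions of the form $\ell H(q)$ into $\mathcal S$. So all increments, and all the functions $\mathbb E[\mathcal F\mid z^\nu]$, lie in $\mathcal S$.

Put $\delta=f-y_\mu f_*$ and $\xi=y_\mu(\ell-\Phi f_*)$, so that $\dot\delta=-\Phi^*(\Phi\delta-\xi)$. The spectral theorem gives

$$\sup_{[0,\tau]}\|\delta\|\le\|\delta(0)\|+\sqrt\tau\|\xi\|,\qquad\|\Phi f(\tau)-y_\mu\ell\|\le\tau^{-1/2}\|\delta(0)\|+\|\xi\| .$$

By (14) and induction on $\mu$, we have $\|\mathcal F\|^2\lesssim\tau\varepsilon$ throughout training, and $\|\Phi f(\tau)-y_\mu\ell\|^2\lesssim\varepsilon$.

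Let $\alpha^j_{\mu\nu}$ be the coefficient of $g_j$ in $\mathbb E[\mathcal F\mid z^\nu]$ after task $\mu$. Part 3 of Lemma 6 gives $\alpha^j_{\mu\mu}\to y_\mu\beta_j^{(k)}$ for $j\le k$. The action of $T$ on the increment gives

$$\alpha^j_{\mu\nu}=\alpha^j_{\mu-1,\nu}+(C_j)_{\mu\nu}\big(\alpha^j_{\mu\mu}-\alpha^j_{\mu-1,\mu}\big).$$

Hence $\alpha^j_{\mu\nu}\to\beta^{(k)}_j\,y\cdot\theta^j_{\mu\nu}$, with $m=1$ in (2). By part 1 of Lemma 6 with $T=I$, after task $\mu$ we have

$$\mathbb E[\mathcal F\phi(z^\nu)]=(y\cdot\theta_{\mu\nu})\ell+o(1).\tag{27}$$

**Finite width.** Put $\tilde w_i=\mathcal F(z_i^1,\dots,z_i^P)/N$, with $\mathcal F$ evaluated at $N$ times the training time. Let $\zeta_\nu=X_\nu\tilde w-\mathbb EX_\nu\tilde w$.

The equation for $\mathcal F$ gives the pointwise bound $|\mathcal F|\le d^{O(1)}\sum_\iota\|\phi(z^\iota)\|$. Splitting according to whether $|z^\nu|^2\le2d$ therefore gives, at every time,

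$$\mathbb E\|\zeta_\nu\|^2\le N^{-1}\mathbb E\big[\mathcal F^2\|\phi(z^\nu)\|^2\big]\lesssim t\varepsilon .$$

During task $\mu$, the difference $v=w-\tilde w$ satisfies $\dot v=-X_\mu^*(X_\mu v+\zeta_\mu)$. So $\frac{d}{dt}|v|^2\le\frac12\|\zeta_\mu\|^2$, and $\mathbb E|v|^2\lesssim t^2\varepsilon$ after every task.

Since $\|X_\nu\|^2=O_P(N)$, we obtain $\mathbb E_b\|X_\nu v\|^2=O_P(t\tau\varepsilon)$. This tends to zero because $t\le d^{-k-2}$. Together with (27) and the bound on $\zeta_\nu$, it proves (9) and completes the proof of Theorem 1. ∎

## Appendix F. Soft-thresholding

Gaussian integration by parts gives $G_j(q)=\mathbb E[\mathrm{He}_{2j}(Z)\mathbf 1_{|Z|>h/\sqrt q}]$. For $\beta\in\mathbb R^{k+1}$, put $p=\sum_j\beta_j\mathrm{He}_{2j}$. Then

$$\sum_j\beta_jG_j(q)=2\int_{h/\sqrt q}^\infty p(x)\varphi(x)\,dx .$$

The derivatives of orders $1,\dots,k$ vanish at $q=1$ exactly when $p$ has a zero of multiplicity at least $k$ at $h$. Since $p$ is even and has degree at most $2k$, this means $p(x)=c(x^2-h^2)^k$ for some constant $c$.

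The value at $q=1$ is then $c\,\mathbb E[(Z^2-h^2)^k\mathbf 1_{|Z|>h}]$, and this expectation is positive. So $M_k\beta=0$ forces $\beta=0$. The vector $\beta^{(k)}$ corresponds to taking $c$ equal to the reciprocal of the expectation.

Finally, $\mathbb E[\mathrm{He}_{2j}(Z')\mid Z]=\omega^j\mathrm{He}_{2j}(Z)$, so

$$\sum_j\pi^{(k)}_j\omega^j=\mathbb E[p(Z')\mathbf 1_{|Z|>h}].$$

This is the formula of Proposition 3. Eq. (7) follows from $\mathbb E[(Z^2-1)\mathbf 1_{|Z|>h}]=2h\varphi(h)$. ∎
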